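# THE BRAQUE ALGORITHM FOR LOCALIZATION VIA NOISELESS PAIRED COMPARISONS IN AN UNKNOWN UNION OF SUBSPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the localization of a sequence of targets in the unit ball of $\mathbb{R}^d$ that lie in a union of $K$ *unknown* subspaces of dimension $r$. Each target is observed through noiseless paired comparisons between freely chosen points. The numbers $K$ and $r$ are known and the sequence is fixed in advance, but we make no separation, genericity, or distributional assumption. For every fixed $\alpha>0$, we give an algorithm that runs in time polynomial in $K$ and $d$ and localizes each target to accuracy $\varepsilon$ with probability $1-\delta$. Apart from a polynomial start-up cost, it uses $O(r^{1+\alpha}\log(2r/\varepsilon)+\log(K/\delta))$ comparisons per target on average. In quasi-polynomial time, the coefficient of $\log_2(1/\varepsilon)$ falls to $(1+\alpha)(r+2)$, while $r$ is necessary even for one known subspace. The method tolerates outliers and deviations of size $\varepsilon/\mathrm{poly}(r,K)$ from the union. It also recovers most of a long sequence in polynomial time from $O(r^{1+\alpha})$ nonadaptive linear measurements per target.

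***Index Terms*—** Paired comparisons, union of subspaces, online learning, vanishing polynomials, blind compressive sensing

## 1. INTRODUCTION

Search and recommendation systems often represent a user by a point $w\in\mathbb{R}^d$ and estimate it by asking which of two points is closer to $w$ [1–4]. Without further structure, accuracy $\varepsilon$ costs about $d\log(1/\varepsilon)$ comparisons. Canal et al. [5] proposed to exploit a union of $K$ low-dimensional subspaces. Their PICASSO algorithm identifies the subspace containing $w$ and then searches within it. The potential saving is large, since a point in a union of $r$-dimensional subspaces can be described by about $r\log(1/\varepsilon)+\log K$ bits.

This strategy, however, needs the subspaces in advance. A system serving many users would prefer to discover the structure from their responses. The natural route is subspace clustering, whose efficient guarantees rely on separated subspaces or well-distributed points [6, 7]. In the worst case, recovering even one subspace among outliers is hard under the small set expansion conjecture [8]. Lifelong learning [9] avoids clustering by learning the span of the union, but this span may have dimension $Kr$, and the refinement in [9] for unions takes $r$ to be constant. In matrix completion, $r+1$ entries per column identify a generic union [10], but that result gives no efficient algorithm.

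Our approach rests on the observation that a union can be exploited without being identified. Any $m\approx r^{1+\alpha}$ linear measurements of the union satisfy a polynomial equation with only $\mathrm{poly}(r,K)$ coefficients. Once this equation is learned, $m-1$ of the measurements confine the last one to a short list of roots. A target can therefore be measured in a few directions and *predicted* in all others.

We develop this idea into two variants of an algorithm, **B**lind **R**ecovery by **A**lgebraic **QUE**ry decoding (BRAQUE). *Scheduled BRAQUE* measures each target in $m+1$ directions chosen in advance and localizes most targets in a long sequence. *Verified BRAQUE* checks its estimates and localizes each target with high probability. Both assume a sequence fixed in advance, noiseless responses, and freely chosen query points. This differs from the response model of [5], in which comparisons away from the target's subspace are uninformative. To the best of our knowledge, BRAQUE is the first polynomial-time method for arbitrary unknown unions whose cost per target is nearly linear in $r$ and logarithmic in $K$.

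Describing a union by polynomials goes back to generalized PCA [11], and interpolation followed by root finding is familiar from the reconstruction of mixed algebraic data [12]. The closest work is that of Ongie et al. [13, 14]. They lift incomplete columns to all monomials of degree $\ell$ in $d$ variables, argue by counting that about $K^{1/\ell}r$ entries per column should suffice, and give uniqueness conditions. Related counts yield subspace recovery from randomly perturbed data in time $d^{O(\ell)}$ [15] and small covers of near-zero sets of polynomials [16]. Our method uses only $m$ variables at a time, so it stays polynomial as $\ell$ grows. Its main new ingredient is an online rule for learning equations that remains stable where subspaces intersect and in the presence of outliers.

## 2. THE BRAQUE ALGORITHM

We begin with the measurement model and the learning rule shared by both variants. Logarithms are to base 2 unless written $\ln$, and $C$ denotes an absolute constant that may change between occurrences. We work in real arithmetic and count matrix factorization, univariate root finding, and linear programming as polynomial-time operations.

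### 2.1. Measurement model

Targets $w_1,\dots,w_T$ in the unit ball of $\mathbb{R}^d$ are fixed in advance and arrive one at a time. While $w_t$ is present, we may choose any two points of $\mathbb{R}^d$ and learn which is closer to $w_t$. Equivalently, we may compare any linear function $g^Tw_t$ with any threshold. We output an estimate $\widehat w_t$ before the next target arrives.

Let $\mathcal U$ be any union of $K$ affine subspaces of dimension at most $r$, where $1\le r\le d$. The algorithm knows only $K$ and $r$. Its parameters are an integer $m>r$, an accuracy $\varepsilon\in(0,1)$, and a failure rate $\beta\in(0,1/4]$. Let $\ell$ be the least positive integer such that

$$n:=\binom{m+\ell}{\ell}\ \ge\ 2K\binom{r+\ell}{\ell}. \tag{1}$$

Section 3 bounds $n$ and $\ell$. For a sufficiently small absolute constant $c_0$, put

$$\eta=\frac{c_0\beta^5\varepsilon}{m\ell^4},\qquad \tau=\frac{\beta}{401},\qquad \Lambda=\sqrt{2m/\tau},\qquad \rho=3\Lambda\eta\le1. \tag{2}$$

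A target is an *outlier* if its distance from $\mathcal U$ exceeds $\eta$. We write $T_{\rm out}$ for the number of outliers.

To *measure* $w$ along $g$, draw $R$ as the length of a standard Gaussian vector in $\mathbb{R}^3$. Partition the real line into cells of length $2\eta R$ with a uniformly random offset. Step outward from zero to find a unit interval containing $g^Tw$, find the cell containing $g^Tw$ by bisection, and return the midpoint of that cell. This is a known layered dither [17].

The error of the measurement is $\eta RV$, where $V$ is uniform on $[-1,1]$ and independent of $R$. A coordinate of a uniform point on the sphere in $\mathbb{R}^3$ is uniform on $[-1,1]$, so $RV$ is standard Gaussian. The measurement therefore returns

$$g^Tw+\eta\xi,\qquad \xi\sim\mathcal N(0,1)\text{ independent of the past}. \tag{3}$$

It uses at most $|g^Tw|+3+\log(2+1/(2\eta R))$ comparisons. When $g$ is standard Gaussian, the expected number is at most $\log(1/\eta)+C$.

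### 2.2. Algorithm overview

BRAQUE maintains many *learners*, each of which sees the targets through its own projection to $\mathbb{R}^m$. The projections share $m-1$ directions, as in the sampling patterns of [10], and each has one private direction. We measure a target in the shared directions and ask each learner to predict its private measurement.

Identify a polynomial $p$ of degree at most $\ell$ on $\mathbb{R}^m$ with its coefficient vector in $\mathbb{R}^n$. Then $p(y)=p^T\psi(y)$, where $\psi(y)$ lists the monomials. For a multi-index $\nu$, put $\psi_\nu=\partial^\nu\psi/\nu!$, so that

$$\psi(y+h)=\sum_{|\nu|\le\ell}h^\nu\psi_\nu(y).$$

A learner stores a positive definite matrix $A$, initially $I_n$, which describes a random polynomial $p\sim\mathcal N(0,A)$. Write $\|z\|_A^2=z^TAz$. We say that $A$ *explains* $y$ if

$$\|\psi(y)\|_A^2\ \le\ \sum_{\nu\ne0}\rho^{2|\nu|}\|\psi_\nu(y)\|_A^2. \tag{4}$$

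On receiving an unexplained point $y$ with $\|y\|\le\Lambda$, the learner makes the update

$$A^{-1}\leftarrow A^{-1}+zz^T,\qquad z=\psi(y)/\|\psi(y)\|_A. \tag{5}$$

It ignores all other points.

The update resembles that of the second-order perceptron [18], and comparing a polynomial with its derivatives is a classical device in curve fitting [19]. Condition (4) uses derivatives of every order because the gradient of an equation can vanish where subspaces meet.

### 2.3. Variant 1: Scheduled BRAQUE

Let $J=\lceil C_0(d+\log(1/\beta))\rceil$ for a sufficiently large absolute constant $C_0$. Independently draw

- a matrix $G\in\mathbb{R}^{(m-1)\times d}$ and vectors $g_0,\dots,g_J\in\mathbb{R}^d$ with standard Gaussian entries;
- uniform angles $\phi_1,\dots,\phi_J$;
- uniformly random $m\times m$ orthogonal matrices $U_1,\dots,U_{2J}$.

There are $2J$ learners, with private directions

$$h_{2j-1}=g_0\cos\phi_j-g_j\sin\phi_j,\qquad h_{2j}=g_0\sin\phi_j+g_j\cos\phi_j. \tag{6}$$

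This pairing lets a single measurement along $g_0$ resolve the lists of all the learners. The procedure is listed in Algorithm 1.

**Algorithm 1** Scheduled BRAQUE

```
A_b ← I for b = 1,...,2J
for t = 1,...,T do
    v ← measurements of w_t along the rows of G
    v_0 ← measurement of w_t along g_0
    for b = 1,...,2J do
        Draw p ~ N(0, A_b)
        L_b ← real parts of the complex roots of s ↦ p(U_b (v,s))
    end for
    for j = 1,...,J do
        Choose (c,c') in L_{2j-1} × L_{2j} minimizing
            |c cos φ_j + c' sin φ_j − v_0|
        u_j ← −c sin φ_j + c' cos φ_j
    end for
    Output ŵ_t = argmin_x Σ_j |g_j^T x − u_j|
    Draw b_t uniformly from {1,...,2J}
    s ← measurement of w_t along h_{b_t}
    Give the point U_{b_t} (v,s) to learner b_t
end for
```

**Theorem 2.1.** *In the model of Section 2.1, Scheduled BRAQUE takes time $\mathrm{poly}(n,d,\log(1/\eta))$ and at most*

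$$Q=(m+1)\big(\log(1/\eta)+C\big)$$

*comparisons per target, in expectation. The expected number of targets with $\|\widehat w_t-w_t\|>\varepsilon$ is at most*

$$\beta T+160\,T_{\rm out}+T_0,\qquad T_0=C\big(d+\log(1/\beta)\big)\,n\ell\log(1/\eta).$$

Neither $Q$ nor the tolerance $\eta$ depends on $d$ or on the angles between the subspaces. The budget $Q$ also applies during start-up, so no user has to be localized in the ambient space. The proof uses two lemmas: few points go unexplained, and a random line through an explained point contains a nearby root.

**Lemma 2.2.** *Let $\mathcal V\subset\mathbb{R}^m$ be a union of $K$ affine subspaces of dimension at most $r$. Suppose a learner receives a finite sequence in which at most $F$ points are farther than $\rho/3$ from $\mathcal V$. Then it makes at most $4F+N_0$ updates, where*

$$N_0=2n\log(4B),\qquad B=2n^2\big((1+\Lambda)^2/\rho\big)^{2\ell}.$$

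*Proof.* Write $\Sigma=A^{-1}$ and let $N$ be the number of updates. Since $\|z\|_A=1$, each update doubles $\det\Sigma$. We show that $\Sigma$ grows much more slowly on the true equations of $\mathcal V$, and that this limits the size of the updates.

Vanishing on one subspace imposes at most $\binom{r+\ell}{\ell}$ linear conditions on a polynomial. By (1), the polynomials vanishing on $\mathcal V$ form a space of dimension at least $n/2$. Let the columns of $E$ be an orthonormal basis of this space, and put $\Gamma=E^T\Sigma E$. An update multiplies $\det\Gamma$ by

$$1+z^TE\Gamma^{-1}E^Tz. \tag{7}$$

The matrix $\Sigma^{1/2}E\Gamma^{-1}E^T\Sigma^{1/2}$ is an orthogonal projection, so $E\Gamma^{-1}E^T\preceq A$. Hence (7) is at most 2.

Suppose the update is at a point $y$ with $y+h\in\mathcal V$ and $\|h\|\le\rho/3$. By Cauchy–Schwarz and the failure of (4),

$$\begin{aligned}\|\psi(y+h)-\psi(y)\|_A^2&\le\Big(\sum_{\nu\ne0}(h/\rho)^{2\nu}\Big)\Big(\sum_{\nu\ne0}\rho^{2|\nu|}\|\psi_\nu(y)\|_A^2\Big)\\&\le\Big(\sum_{k\ge1}9^{-k}\Big)\|\psi(y)\|_A^2=\tfrac18\|\psi(y)\|_A^2.\end{aligned}$$

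Since $E^T\psi(y+h)=0$, we may replace $z$ in (7) by $(\psi(y)-\psi(y+h))/\|\psi(y)\|_A$. For such an update, (7) is therefore at most $9/8<2^{0.17}$. It follows that $1\le\det\Gamma\le2^{0.17N+F}$ at all times, and so

$$\frac1{\operatorname{tr}A}\le\lambda_{\min}(\Sigma)\le\lambda_{\min}(\Gamma)\le(\det\Gamma)^{2/n}\le2^{(0.34N+2F)/n}. \tag{8}$$

We next bound $\|z\|$ at an arbitrary update. Any polynomial can be written as $p(x)=\sum_\nu(p^T\psi_\nu(y))(x-y)^\nu$. The absolute values of the coefficients of $(x-y)^\nu$ sum to at most $(1+\Lambda)^{|\nu|}$. Thus

$$\|p\|^2\le n\Big(\frac{1+\Lambda}{\rho}\Big)^{2\ell}\sum_\nu\rho^{2|\nu|}\big(p^T\psi_\nu(y)\big)^2.$$

Taking expectations over $p\sim\mathcal N(0,A)$ and using the failure of (4) gives

$$\operatorname{tr}A\le2n\Big(\frac{1+\Lambda}{\rho}\Big)^{2\ell}\|\psi(y)\|_A^2.$$

Since $\|\psi(y)\|^2\le n(1+\Lambda)^{2\ell}$, we obtain $\|z\|^2\le B/\operatorname{tr}A$. Together with (8), this shows that the final matrix satisfies

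$$2^N=\det\Sigma\le\Big(\frac{\operatorname{tr}\Sigma}{n}\Big)^n\le\Big(1+\frac Nn\Big)^nB^n\,2^{0.34N+2F}.$$

Take logarithms and use $\log(1+s)\le0.16s+2$ for $s\ge0$. The result is $N/2\le2F+n\log(4B)$. □

The second lemma uses the Carbery–Wright inequality [20]: if $f$ is a nonzero polynomial of degree at most $k$ in independent standard Gaussians, then for every $\lambda>0$,

$$P\big(|f|\le\lambda^k(\mathbb Ef^2)^{1/2}\big)\le Ck\lambda.$$

**Lemma 2.3.** *Suppose $A$ explains $y$. Let $p\sim\mathcal N(0,A)$ and let $e$ be an independent uniform unit vector. With probability at least $1-3\tau$, the polynomial $s\mapsto p(y+se)$ has a complex root of modulus at most $C\ell^2\sqrt m\,\rho/\tau^3$.*

*Proof.* Write $e=\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian, and put $a=\|\psi(y)\|_A>0$. By (4), some $k\in\{1,\dots,\ell\}$ satisfies

$$\sum_{|\nu|=k}\|\psi_\nu(y)\|_A^2\ge a^2(2\rho)^{-2k}.$$

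The coefficient of $s^k$ in $p(y+s\gamma)$ is $f=\sum_{|\nu|=k}(p^T\psi_\nu(y))\gamma^\nu$. Each $\gamma^\nu$ equals the Hermite polynomial of index $\nu$ plus terms of lower degree. Hermite polynomials are orthogonal and have squared norms $\nu!\ge1$, so $\mathbb Ef^2\ge a^2(2\rho)^{-2k}$.

The variable $f$ has degree $k+1$ in the Gaussians defining $p$ and $\gamma$. By the Carbery–Wright and Markov inequalities, with probability at least $1-3\tau$,

$$|f|\ge\Big(\frac{\tau}{C(k+1)}\Big)^{k+1}\frac{a}{(2\rho)^k},\qquad |p(y)|\le\frac a{\sqrt\tau},\qquad\|\gamma\|\le\sqrt{\frac m\tau}.$$

Almost surely $p(y+s\gamma)=p(y)\prod_{i=1}^{\ell}(1-s/s_i)$, where the $s_i$ are the complex roots. Comparing coefficients of $s^k$ gives $|f|\le|p(y)|(\ell/\min_i|s_i|)^k$. Using $(k+1)^{1/k}\le2$, we conclude that

$$\min_i|s_i|\le\ell\,\big(|p(y)|/|f|\big)^{1/k}\le C\ell^2\rho\,\tau^{-5/2}.$$

Passing from $\gamma$ to $e$ multiplies the roots by $\|\gamma\|$. □

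*Proof of Theorem 2.1.* Each target is measured in $m+1$ directions, each of which is marginally standard Gaussian. This gives the bound $Q$. The time bound follows from Algorithm 1, since $m,\ell\le n$. We bound the number of failures in four steps.

*Step 1: unexplained points.* For every $t$ and $b$, let $s_{t,b}$ be the value that a measurement of $w_t$ along $h_b$ would return, with independent noise as in (3). Only $s_{t,b_t}$ is observed. With $v$ as in round $t$, put

$$y_{t,b}=U_b(v,s_{t,b})=\Pi_bw_t+\eta\zeta_{t,b},\qquad \Pi_b=U_b\begin{bmatrix}G\\h_b^T\end{bmatrix}.$$

Fix $b$. Conditionally on $U_b$, the entries of $\Pi_b,\zeta_{1,b},\dots,\zeta_{T,b}$ are independent standard Gaussians. Hence the points $y_{t,b}$ and all the states of learner $b$ are jointly independent of $U_b$.

We have $\mathbb E\|y_{t,b}\|^2\le2m$, so $P(\|y_{t,b}\|>\Lambda)\le\tau$. If $w_t$ is not an outlier, then $\mathbb E\operatorname{dist}(y_{t,b},\Pi_b\mathcal U)^2\le2m\eta^2$, so this distance exceeds $\rho/3$ with probability at most $\tau$. Apply Lemma 2.2 to each learner with $\mathcal V=\Pi_b\mathcal U$. Each target is given to exactly one learner, so the expected total number of updates is at most $4(T_{\rm out}+\tau T)+2JN_0$.

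Let $\pi_{t,b}$ be the probability that learner $b$ does not explain $y_{t,b}$ at the start of round $t$. The index $b_t$ is uniform and independent of the current states and of the points $y_{t,b}$. Round $t$ therefore causes an update with probability at least $\frac1{2J}\sum_b\pi_{t,b}-\tau$. Summing over $t$,

$$\sum_t\frac1{2J}\sum_b\pi_{t,b}\le4T_{\rm out}+5\tau T+2JN_0. \tag{9}$$

*Step 2: the lists.* The line $s\mapsto U_b(v,s)$ passes through $y_{t,b}$ at $s=s_{t,b}$. Its direction is the last column of $U_b$, which by Step 1 is uniform and independent of $y_{t,b}$ and the learner's state. Also, $|s_{t,b}-h_b^Tw_t|\le\eta/\sqrt\tau$ except with probability $\tau$. By Lemma 2.3, except with probability $\pi_{t,b}+4\tau$, the list $L_b$ contains a number within

$$\Delta=Cm\ell^2\eta\,\tau^{-7/2}$$

of $h_b^Tw_t$.

*Step 3: choosing roots.* Fix $t$ and $j$, and put

$$x^*=(h_{2j-1}^Tw_t,\ h_{2j}^Tw_t),\qquad\theta=(\cos\phi_j,\sin\phi_j),\qquad\theta^\perp=(-\sin\phi_j,\cos\phi_j).$$

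By (6), $\theta^Tx^*=g_0^Tw_t$ and $(\theta^\perp)^Tx^*=g_j^Tw_t$. Rotation invariance makes $(h_{2j-1},h_{2j})$ independent of $\phi_j$. The lists $L_{2j-1}$ and $L_{2j}$ depend on $g_0,g_j,\phi_j$ only through this pair, because $v_0$ is never used in training. Thus $\theta$ is independent of $x^*$ and the two lists.

Since $P(|\cos\phi_j|\le s)\le s$, a union bound over at most $\ell^2$ pairs shows that, except with probability $\tau$,

$$|\theta^T(x-x^*)|\ge\frac{\tau}{\ell^2}\|x-x^*\|\quad\text{for all }x\in L_{2j-1}\times L_{2j}. \tag{10}$$

Moreover, $|v_0-\theta^Tx^*|\le\Delta$ except with probability $\tau$. Suppose these two events hold and Step 2 succeeds for both lists. Then some pair is within $\sqrt2\Delta$ of $x^*$, so the chosen pair $x$ satisfies $|\theta^T(x-x^*)|\le4\Delta$. By (10) and (2), for sufficiently small $c_0$,

$$|u_j-g_j^Tw_t|\le\|x-x^*\|\le4\ell^2\Delta/\tau\le\varepsilon/10.$$

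Call $j$ *bad* in round $t$ if $|u_j-g_j^Tw_t|>\varepsilon/10$. We have shown that this has probability at most $\pi_{t,2j-1}+\pi_{t,2j}+10\tau$. By (9) and Markov's inequality, the expected number of rounds with more than $J/20$ bad indices is at most

$$160\,T_{\rm out}+400\tau T+80JN_0. \tag{11}$$

*Step 4: reconstruction.* We use the standard argument for $\ell_1$ decoding [21]. Let $H$ have rows $g_1^T,\dots,g_J^T$. For a fixed unit vector $x$, the quantities $\|Hx\|_1/J$ and $\|Hx\|_2/\sqrt J$ are within $0.01$ of $\sqrt{2/\pi}$ and $1$, respectively, except with probability $Ce^{-J/C}$. A union bound over a $0.01$-net of the sphere shows that, except with probability $\tau$,

$$\|Hx\|_1\ge0.7J\|x\|,\qquad\|Hx\|_2\le1.1\sqrt J\|x\|\qquad\text{for all }x. \tag{12}$$

Assume (12), and consider a round whose set $\mathcal B$ of bad indices has size at most $J/20$. Put $x=\widehat w_t-w_t$. Optimality of $\widehat w_t$ and the triangle inequality give

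$$\sum_{j\notin\mathcal B}|g_j^Tx|-\sum_{j\in\mathcal B}|g_j^Tx|\le2\sum_{j\notin\mathcal B}|u_j-g_j^Tw_t|\le0.2J\varepsilon.$$

By (12) and Cauchy–Schwarz, the left side is at least $(0.7-2.2/\sqrt{20})J\|x\|\ge0.2J\|x\|$. Hence $\|x\|\le\varepsilon$.

Failure of (12) adds at most $\tau T$ to (11). The theorem follows because $401\tau=\beta$ and $N_0\le Cn\ell\log(1/\eta)$, where we use $n\le(m+1)^\ell$. □

### 2.4. Variant 2: Verified BRAQUE

Our second variant detects inaccurate estimates. To *test* $\widehat w$, draw $k$ independent standard Gaussian vectors $g$ and ask for each whether $g^T(w-\widehat w)>\varepsilon/2$. Accept if fewer than $k/6$ answers are positive. A positive answer has probability below $0.023$ when $\|w-\widehat w\|\le\varepsilon/4$, and above $0.3$ when $\|w-\widehat w\|>\varepsilon$. By Hoeffding's inequality, the test errs in either case with probability at most $e^{-k/30}$.

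Algorithm 2 passes each target through independent copies of the first variant until an estimate is accepted.

**Algorithm 2** Verified BRAQUE

```
Start I = 1 + ⌈2 log d⌉ independent copies of Algorithm 1,
    each with accuracy ε/4
for t = 1,...,T do
    for i = 1,...,I do
        Run one round of copy i on w_t to obtain ŵ
        Test ŵ with error probability βδ/2^i
        If accepted, output ŵ and go to the next target
    end for
    Bisect each coordinate of w_t to accuracy ε/√d and output the result
end for
```

**Theorem 2.4.** *In the model of Section 2.1, let $\delta\in(0,1)$, and define $\eta,Q,T_0,T_{\rm out}$ with $\varepsilon/4$ in place of $\varepsilon$. For every $t$, including outliers, Verified BRAQUE satisfies $P(\|\widehat w_t-w_t\|>\varepsilon)\le\delta$. Its expected total number of comparisons is at most $qT+q'(T_{\rm out}+T_0)$, where*

$$q=(1+C\beta)Q+C\log\frac1{\beta\delta},\qquad q'=Cd\log\frac{2d}\varepsilon+C\Big(Q+\log\frac1\delta\Big)\log 2d.$$

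*Its expected time per target is $\mathrm{poly}(n,d,\log(1/\eta),\log(1/\delta))$.*

Thus $q$ is the long-run cost of an ordinary target, and the start-up cost $q'T_0$ does not grow with $T$. The proof applies Theorem 2.1 to each copy in turn.

*Proof.* An inaccurate output requires a false acceptance, which has probability at most $\sum_i\beta\delta2^{-i}\le\delta$.

Let $X_i$ be the number of targets reaching copy $i$, let $X_{I+1}$ be the number reaching the final bisection, and put $M=160T_{\rm out}+T_0$. The subsequence reaching copy $i$ is determined by the earlier copies and their tests. It is independent of the randomness of copy $i$, so Theorem 2.1 applies conditionally on it. Allowing for false rejections, we get $\mathbb EX_{i+1}\le2\beta\,\mathbb EX_i+M$, and hence

$$\mathbb EX_i\le(2\beta)^{i-1}T+2M.$$

A target at copy $i$ costs at most $Q+C(i+\log(1/(\beta\delta)))$ comparisons in expectation. The final bisection costs $Cd\log(2d/\varepsilon)\le Cd^2Q$ comparisons, and $\mathbb EX_{I+1}\le2\beta T/d^2+2M$. Summing these costs, with $\sum_i(2\beta)^{i-1}\le1+4\beta$ and $\sum_i i(2\beta)^{i-1}\le4$, proves the bound on comparisons. The time bound follows from Theorem 2.1. □

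## 3. QUERY AND TIME COMPLEXITY

It remains to choose $m$, which trades comparisons against computation.

**Lemma 3.1.** *Let $\kappa=\ln(m+1)/\ln\frac{m+1}{r+1}$. The integers defined by (1) satisfy*

$$\ell\le m(2K)^{1/(m-r)},\qquad n\le(m+1)\min\big\{(2K)^\kappa,\ e^m(2K)^{m/(m-r)}\big\}.$$

*Proof.* Put $k=\ell-1$, $n'=\binom{m+k}{k}$, and $h=\binom{r+k}{k}$. Minimality of $\ell$ gives $n'<2Kh$, and we have $n=n'(m+\ell)/\ell\le(m+1)n'$. First,

$$(1+k/m)^{m-r}\le\prod_{i=r+1}^m(1+k/i)=n'/h<2K.$$

This proves the bound on $\ell$. Together with $n'\le(e(1+k/m))^m$, it also proves the second bound on $n$.

Now let $\vartheta=\ln(r+1)/\ln(m+1)$. The concave function $(1+ms)^\vartheta$ equals $1+rs$ at $s=0$ and $s=1$, so it is at least $1+rs$ in between. Therefore

$$h=\prod_{i=1}^k(1+r/i)\le\prod_{i=1}^k(1+m/i)^\vartheta=(n')^\vartheta.$$

It follows that $n'<(2K)^{1/(1-\vartheta)}=(2K)^\kappa$. □

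**Corollary 3.2.** *Let $\alpha\in(0,1]$. In the model of Section 2.1, Theorem 2.4 holds with either of the following sets of bounds.*

*(a) With $m=\lceil(r+1)^{1+\alpha}\rceil$ and $\beta=1/4$,*

$$q=O\Big(r^{1+\alpha}\log\frac{2r}\varepsilon+\frac{\log 2K}{\alpha}+\log\frac1\delta\Big),\qquad n\le(m+1)(2K)^{1+1/\alpha}.$$

*For fixed $\alpha$, the time per target and the start-up cost are polynomial in $K$, $d$, $\log(1/\varepsilon)$, and $\log(1/\delta)$.*

*(b) With $m=\lceil(1+\alpha)r\rceil$ and $\beta$ a sufficiently small constant multiple of $\alpha$,*

$$q\le(1+3\alpha)(r+2)\log\frac1\varepsilon+O\Big(r\log\frac{2r}\alpha+\frac{\log2K}\alpha+\log\frac1\delta\Big),$$

*and $n\le(m+1)(2K)^{1+3\ln(r+1)/\alpha}$. For fixed $\alpha$, the time per target and the start-up cost are quasi-polynomial. They are polynomial when $r=O(\log(Kd))$.*

*Proof.* In both cases $m\ge(1+\alpha)r$, so $m/(m-r)\le1+1/\alpha$. Lemma 3.1 and (2) give

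$$Q=(m+1)\log(1/\varepsilon)+O\big(m\log(m/\beta)+\alpha^{-1}\log2K\big).$$

The bounds on $q$ follow, where in (b) we choose $\beta$ so that $1+C\beta\le1+\alpha$. In (a), $\kappa\le1+1/\alpha$. In (b), $\ln\frac{m+1}{r+1}\ge\ln(1+\alpha/2)\ge\alpha/3$, so $\kappa\le1+3\ln(r+1)/\alpha$. The last assertion follows from the second bound on $n$ in Lemma 3.1. □

The unit ball of one known $r$-dimensional subspace cannot be covered by fewer than $\varepsilon^{-r}$ balls of radius $\varepsilon$, and each comparison returns one bit. For large $r$ and small $\delta$, the leading coefficient in (b) is therefore nearly optimal.

Lemma 3.1 also bounds the tolerance. For fixed $\beta$, $\eta$ is at least a constant times $\varepsilon m^{-5}(2K)^{-4/(m-r)}$. This is $\varepsilon/\mathrm{poly}(r,K)$ in both cases, and the dependence on $K$ disappears when $m\ge r+\log2K$.

## 4. APPLICATION TO BLIND COMPRESSIVE SENSING

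Blind compressive sensing [22] asks for the recovery of many signals from few measurements when their common structure is unknown. Scheduled BRAQUE accesses the targets only through (3), and all of its directions can be drawn in advance. Given exact linear measurements, it can add the Gaussian noise itself. Theorem 2.1 with the value of $m$ in Corollary 3.2(a) thus gives the following.

**Corollary 4.1.** *Fix $\alpha\in(0,1]$ and $\beta\in(0,1/4]$. Consider a fixed $d\times T$ matrix whose columns have norm at most one. Suppose that all but $T_{\rm out}$ columns lie within $\eta$, as in (2), of an unknown union of $K$ subspaces of dimension $r$, where $K$ and $r$ are known. From $O(r^{1+\alpha})$ random, nonadaptive linear measurements per column, a polynomial-time algorithm recovers the columns to accuracy $\varepsilon$, with an expected number of exceptions at most*

$$\beta T+160\,T_{\rm out}+d\cdot\mathrm{poly}(r,K)\log(2/\varepsilon).$$

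The number of measurements per column depends on neither $K$ nor $d$.

The same analysis covers piecewise polynomial generative models. The structure of $\mathcal U$ was used only to count linear conditions in Lemma 2.2. Suppose $\mathcal U$ is a union of $K_0$ images of unknown polynomial maps $\mathbb{R}^r\to\mathbb{R}^d$ of degree at most $D$. Vanishing on a projection of one image imposes at most $\binom{r+D\ell}{r}\le D^r\binom{r+\ell}{r}$ conditions. All of our upper bounds therefore hold with $K=K_0D^r$.

## 5. DISCUSSION

We have shown that, with noiseless comparisons between freely chosen points, most of the benefit of a union of subspaces model is available in polynomial time without knowing the subspaces. BRAQUE never labels a target or estimates a subspace, so it needs no condition under which the subspaces could be told apart.

Several questions remain. We do not know whether the factor $r^\alpha$ can be removed in polynomial time for all $r$, and our polynomial start-up cost is large. The analysis uses exact Gaussian dithering and does not cover the logistic responses of [3, 5] or queries restricted to a fixed set of items. It also uses random directions, so extending Corollary 4.1 to sampled matrix entries would require a replacement for Lemma 2.3.

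## 6. REFERENCES

[1] K. Jamieson and R. Nowak, "Active ranking using pairwise comparisons," in *Proc. NeurIPS*, 2011.

[2] A. Massimino and M. Davenport, "As you like it: Localization via paired comparisons," *J. Mach. Learn. Res.*, 2021.

[3] G. Canal, A. Massimino, M. Davenport, and C. Rozell, "Active embedding search via noisy paired comparisons," in *Proc. ICML*, 2019.

[4] N. Nadagouda, N. Ahad, M. Tucker, and M. Davenport, "Active query synthesis for preference learning," arXiv:2605.26072, 2026.

[5] G. Canal, M. Connor, J. Jin, N. Nadagouda, M. O'Shaughnessy, C. Rozell, and M. Davenport, "The PICASSO algorithm for Bayesian localization via paired comparisons in a union of subspaces model," in *Proc. ICASSP*, 2020.

[6] M. Soltanolkotabi, E. Elhamifar, and E. Candès, "Robust subspace clustering," *Ann. Statist.*, 2014.

[7] A. Bakshi and P. Kothari, "List-decodable subspace recovery: Dimension independent error in polynomial time," in *Proc. SODA*, 2021.

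[8] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[9] M.-F. Balcan, A. Blum, and S. Vempala, "Efficient representations for lifelong learning and autoencoding," in *Proc. COLT*, 2015.

[10] D. Pimentel-Alarcón and R. Nowak, "The information-theoretic requirements of subspace clustering with missing data," in *Proc. ICML*, 2016.

[11] R. Vidal, Y. Ma, and S. Sastry, "Generalized principal component analysis (GPCA)," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2005.

[12] S. Ar, R. Lipton, R. Rubinfeld, and M. Sudan, "Reconstructing algebraic functions from mixed data," *SIAM J. Comput.*, 1998.

[13] G. Ongie, R. Willett, R. Nowak, and L. Balzano, "Algebraic variety models for high-rank matrix completion," in *Proc. ICML*, 2017.

[14] G. Ongie, D. Pimentel-Alarcón, L. Balzano, R. Willett, and R. Nowak, "Tensor methods for nonlinear matrix completion," *SIAM J. Math. Data Sci.*, 2021.

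[15] A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan, "Smoothed analysis in unsupervised learning via decoupling," in *Proc. FOCS*, 2019.

[16] I. Diakonikolas and D. Kane, "Small covers for near-zero sets of polynomials and learning latent variable models," in *Proc. FOCS*, 2020.

[17] D. Wilson, "Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)," in *Monte Carlo Methods*, Fields Inst. Commun., 2000.

[18] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM J. Comput.*, 2005.

[19] G. Taubin, "Estimation of planar curves, surfaces, and nonplanar space curves defined by implicit equations with applications to edge and range image segmentation," *IEEE Trans. Pattern Anal. Mach. Intell.*, 1991.

[20] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$," *Math. Res. Lett.*, 2001.

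[21] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

[22] S. Gleichman and Y. Eldar, "Blind compressed sensing," *IEEE Trans. Inf. Theory*, 2011.
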